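# Resolution-independent and single-shot generalization bounds for meshfree exterior calculus

Claude

*Autonomous unpublished manuscript*

## Abstract

MEEC-Net learns an edge flux law on a point cloud and predicts by solving a discrete conservation law. Shaffer, Kinch, Hsieh and Trask bound its error by $C(h)(h+\gamma)$ under a contraction hypothesis, where $\gamma$ is the error of the learned kernel. We improve this bound in two steps, for scalar Dirichlet problems with nonnegative edge weights. First, we prove the optimal bound $C(h^2+\gamma)$ in the energy and maximum norms, with no contraction hypothesis. The stability constant depends on neither the resolution nor the shape of the domain. Second, we replace the unobservable $\gamma$ by the training error on one solution. For nonlinear advection–diffusion laws with $C^k$ coefficients, $k\ge4$, a training error $\mathcal E$ at resolution $h$ gives a test error $C\big(h'^2+(\mathcal E+h^2)^{2k/(2k+3)}\big)$ at resolution $h'$. This holds on new geometries, boundary data and velocity fields whose states stay in the observed range, and the exponent cannot be improved in general. For unrestricted kernels no such bound holds, even when the training features cover the test features.

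## 1 Introduction

A constitutive law is local, so a law learned on one domain should be usable on any other. The meshfree exterior calculus (MEEC) of Shaffer, Kinch, Hsieh and Trask [1] realizes this idea on point clouds. Moment conditions constrain the node and edge weights, a network $\mathcal K_\theta$ supplies the edge fluxes, and a nonlinear solve gives the prediction $u_\theta$. The main theorem of [1] reads

$$\|u_\theta-I_hu^\star\|\le C_{\rm stab}(h)\,\big(C_{\rm disc}\,h+C_{\rm flux}\sup|\mathcal K_\theta-\mathcal K^\star|\big).\tag{1}$$

It assumes $\|K^{-1}\|C_\theta<1$, where $K$ is the background diffusion matrix and $C_\theta$ is the Lipschitz constant of the assembled learned term.

This estimate leaves several gaps. Its hypothesis fails, in any norms, for the exact Darcy law with a constant permeability at least twice the background diffusivity. The constant $C_{\rm stab}(h)$ is not shown to be bounded, so (1) does not give convergence, while the experiments show second order. Finally, training controls the misfit of a solution and not the kernel error. Transfer from a single solution therefore remains an empirical finding in [1].

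*Contributions:*

**1. Uniform second-order error decomposition** (§4.1, §4.2). We bound the energy and maximum errors by $C(h^2+\gamma)$, with a stability constant independent of resolution and shape. Ellipticity of either the learned law or the true law replaces contraction. An average of the kernel error replaces its supremum.

**2. Test error bounded by training error** (§4.3). For kernels of advection–diffusion or Darcy form, the misfit on one solution controls the error on new problems. The bound needs no information on the kernel error or on how the kernel was trained.

**3. Optimality** (§5). Both terms of the first bound are optimal, as is the exponent $2k/(2k+3)$ for forced advection–diffusion. An explicit example shows that the second bound needs a restriction on the form of the kernel.

## 2 Related Work

**Learned constitutive laws.** The closest result is (1), whose stability argument follows [2]. Huang, Xu, Farhat and Darve [3] bound the error of a learned coefficient by an optimization error plus $h^2$. They treat a linear one-dimensional equation, use a residual loss, and need two independent solutions.

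**Coefficient identification.** Recovery of a spatially varying diffusivity from one interior measurement is classical [4, 5, 6]. Finite element and neural discretizations are surveyed in [7]. Our Darcy case uses the test function of Bonito, Cohen, DeVore, Petrova and Welper [6] with a cutoff. State-dependent coefficients have been recovered from boundary data, for diffusion in [8] and for diffusion with convection in [9]. Here both coefficients are recovered from the misfit of one discrete interior solution, which may have critical points.

**Meshfree and finite volume methods.** Conservative meshfree weights appear in [10, 11] and positive stencils in [12]. The gain of one order over the truncation error is supraconvergence [13], which [1] proposes as the explanation of its experiments. Our stability proof adapts Stampacchia's truncations [14] and the logarithmic test functions used for noncoercive finite volume schemes by Droniou and Gallouët [15] and Chainais-Hillairet and Herda [16]. Those arguments need a Sobolev inequality, which we derive from the moment conditions. The device of testing a balance law against a radial vector field is borrowed from minimal surface theory [17].

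## 3 Background and Problem Setting

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be bounded and open. A finite cloud in $\overline\Omega$ consists of interior nodes $\mathcal X_I\subset\Omega$ and Dirichlet nodes $\mathcal X_B$, at which the exact solution is prescribed. Each oriented edge $e=(i,j)$ has an interior endpoint, length $0<r_e\le h\le1$, midpoint $\bar x_e$ and unit tangent $\hat e$. Thus $h$ denotes the graph radius, which in [1] is proportional to the fill distance. Put $\eta_{ij}=x_j-x_i$.

**Assumption 1** (MEEC complex). The areas $a_e=a_{ij}=a_{ji}$ are nonnegative, and

$$\sum_ja_{ij}\eta_{ij}=0,\qquad \sum_ja_{ij}\eta_{ij}\eta_{ij}^\top=2m_iI\qquad(i\in\mathcal X_I).\tag{2}$$

For a fixed $\Lambda$, we have $\operatorname{diam}\Omega\le\Lambda$, $m_i\ge h^d/\Lambda$, and $\sum_{|x_i-x|\le h}m_i\le\Lambda h^d$ for all $x\in\mathbb R^d$.

Equations (2) are the constraints of the quadratic program in [1]. Nonnegativity is optional in that program, but the direct proof of the truncation estimate in [1] uses it. We allow any feasible weights and discard edges with $a_e=0$.

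**Notation.** Put $\omega_e=a_er_e^2$. For a nodal function $v$ put $\bar v_e=(v_i+v_j)/2$ and $D_ev=(v_j-v_i)/r_e$. Let $V_0$ be the space of nodal functions vanishing on $\mathcal X_B$. Nodal and edge norms are

$$\|v\|_p^p=\sum_{i\in\mathcal X_I}m_i|v_i|^p,\qquad\|g\|_p^p=\sum_e\omega_e|g_e|^p.$$

Taking the trace in (2) gives

$$\sum_{e\ni i}\omega_e=2d\,m_i.\tag{3}$$

Continuum solutions, fluxes and parameter fields are understood to be extended to $\mathbb R^d$. Their $C^k$ norm is the largest supremum of a derivative of order at most $k$. Equations are required only in $\Omega$. We identify a function $u$ with its nodal samples $I_hu$.

**Learned conservation law.** Let $\nu$ be the background diffusivity and $\Pi_e\mu$ the parameter features of edge $e$. The total edge law is $A^\theta_e(s,t)=\nu t+\mathcal K_\theta(s,t,\Pi_e\mu)$. Write $A_e[u]=A_e(\bar u_e,D_eu)$. The MEEC-Net system asks for $u_\theta$ with the prescribed Dirichlet values and

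$$\sum_e\omega_eA_e^\theta[u_\theta]\,D_ev=\sum_im_if(x_i)v_i\qquad\text{for all }v\in V_0.\tag{4}$$

The true law $A_e^\star$ is formed from $\mathcal K^\star$ in the same way. In Theorem 1, both laws may be arbitrary families of functions indexed by the edges.

**Assumption 2** (True solution). We have $u^\star\in C^1$, $\sigma^\star\in C^3$, $-\nabla\cdot\sigma^\star=f$ in $\Omega$, and

$$|A_e^\star[u^\star]-\sigma^\star(\bar x_e)\cdot\hat e|\le C_\star h^2\quad\text{on every edge.}$$

This is the midpoint consistency of the edge features used in [1, Proposition 2].

## 4 Method

We first draw two consequences from the moment conditions. They give the forward error bound, which we then combine with an estimate of the kernel error by the training error.

### 4.1 Meshfree exterior calculus

Both lemmas hold under Assumption 1. Their constants depend only on $d$, $\Lambda$ and the exponents. Proofs are in Appendix A.

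**Lemma 1** (Sobolev inequality). *If $1\le p\le q<\infty$ and $1/p-1/q<1/d$, then $\|v\|_q\le C\|Dv\|_p$ for all $v\in V_0$.*

No lower bound on individual areas and no connectivity of the graph is assumed.

**Lemma 2** (Weak truncation error). *For every vector field $\sigma\in C^3$ and every $v\in V_0$,*

$$\Big|\sum_e\omega_e\,\sigma(\bar x_e)\cdot\hat e\,D_ev+\sum_im_i\,\nabla\cdot\sigma(x_i)\,v_i\Big|\le Ch^2\|\sigma\|_{C^3}\|Dv\|_1.$$

### 4.2 Analysis of the learned model

Fix $\lambda>0$ and $L\ge0$. A law is *elliptic* if each $A_e$ is continuous, $A_e(s,t)-\lambda t$ is nondecreasing in $t$, and

$$|A_e(s,t)-A_e(s',t)|\le L(1+|t|)\,|s-s'|.\tag{5}$$

The ratio $L/\lambda$ and the slope in $t$ may be arbitrarily large. The assembled operator need not be coercive or monotone.

**Proposition 1** (Stability). *Let Assumption 1 hold, and let $p>d$, $L_0\ge0$ and $L_0h\le1$. Suppose $w\in V_0$ and $g_e\ge0$ satisfy*

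$$\sum_e\omega_e\big(|D_ew|-L_0|\bar w_e|-g_e\big)\,|D_e\psi(w)|\le0\tag{6}$$

*for every nondecreasing Lipschitz $\psi$ with $\psi(0)=0$. Then $\|Dw\|_2\le C\|g\|_2$ and $\|w\|_\infty\le C\|g\|_p$, where $C=C(d,p,\Lambda,L_0)$.*

**Theorem 1** (Uniform error decomposition). *Let Assumptions 1 and 2 hold and let $p>d$. Put $L_\star=L(1+\|\nabla u^\star\|_\infty)$ and suppose $L_\star h\le\lambda$. Consider either of two cases.*

*(a) The learned law is elliptic. Put $\gamma_e=|A_e^\theta[u^\star]-A_e^\star[u^\star]|$.*

*(b) The true law is elliptic and the learned law is arbitrary. Put $\gamma_e=|A_e^\theta[u_\theta]-A_e^\star[u_\theta]|$.*

*For every solution $u_\theta$ of (4), the error $w=u_\theta-I_hu^\star$ satisfies*

$$\|w\|_2+\|Dw\|_2\le C_{\rm stab}\big(C_{\rm disc}h^2+\|\gamma\|_2\big),\qquad \|w\|_\infty\le C_{\rm stab}\big(C_{\rm disc}h^2+\|\gamma\|_p\big).$$

*Here $C_{\rm disc}=C_\star+\|\sigma^\star\|_{C^3}$, and $C_{\rm stab}$ depends only on $d,p,\Lambda,\lambda,L_\star$.*

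*In case (a) a solution exists, and it is unique if (5) holds without the factor $1+|t|$. In case (b) a solution exists if each $A_e^\theta-A_e^\star$ is continuous and bounded.*

Proofs are in Appendix B. The condition $L_\star h\le\lambda$ bounds the cell Péclet number and holds on all sufficiently fine clouds. Case (b) applies to any network, whatever its Lipschitz constant.

**Remark 1** (Systems and signed areas). Identity (9), which underlies Lemma 2, is algebraic and holds componentwise for signed areas. Suppose $\sum_{e\ni i}|\omega_e|\le\Lambda m_i$, and use $|\omega_e|$ in the edge norms. By (9), the residual of $I_hu^\star$ is at most $C(C_{\rm disc}h^2+\|\gamma\|_2)$ in the norm dual to $\|v\|_2+\|Dv\|_2$, with $\gamma$ as in (a). If the contraction hypothesis of [1] holds in these norms, then (1) therefore holds with $h^2$ in place of $h$ in this setting too.

### 4.3 Generalization from a single solution

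Fix an integer $k\ge4$ and $B\ge1$. Suppose the true and learned laws both have the form

$$A_e(s,t)=\alpha(s,\bar\mu_e)\,t+\beta(s)\,\bar{\mathbf b}_e\cdot\hat e,\qquad\alpha\ge\lambda,\quad\|\alpha\|_{C^k},\|\beta\|_{C^k}\le B.\tag{7}$$

Here $\mu$ collects scalar material fields and $\mathbf b$ is a velocity. The continuum flux is $\alpha(u,\mu)\nabla u+\beta(u)\mathbf b$. These laws are elliptic. By Taylor's theorem, a solution $u\in C^4$ satisfies Assumption 2 when $\mu,\mathbf b\in C^3$.

The *training instance* is a smooth solution $u$ for the true law, with smooth parameters, on a connected Lipschitz domain $\Omega$. It has one of three types, each with a range $\Xi$ of observed states.

- **Obstacle.** The laws do not depend on $\mu$, $\mathbf b\ne0$ is constant, and $f=0$. The domain is $\Omega_0\setminus\overline H$ for Lipschitz open sets $\emptyset\ne H\Subset\Omega_0$, with $u=0$ on $\partial\Omega_0$ and $u=1$ on $\partial H$. Put $\Xi=[0,1]$.
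- **Forced.** The laws do not depend on $\mu$, $\mathbf b\ne0$ is constant, $f\ge0$, and $u=0$ on $\partial\Omega$. Put $\Xi=[0,M]$ for a fixed $0<M<\max u$.
- **Darcy.** Here $\mathbf b=0$, $f>0$, and $u=0$ on $\partial\Omega$. Put $\Xi=\{(u(x),\mu(x)):x\in\Omega,\ u(x)\ge s_0\}$ for a fixed $0<s_0<\max u$.

The training cloud satisfies Assumption 1 and *fills* $\Omega$. This means that every closed ball of radius $h$ in $\Omega$ contains a node, and that every Dirichlet node is within $h$ of $\partial\Omega$.

A *test instance* is a solution $u'$ for the true law on any domain, together with a cloud of radius $h'$ satisfying Assumption 1. We require

$$\|u'\|_{C^4},\ \|\mu'\|_{C^3},\ \|\mathbf b'\|_{C^3}\le B,\qquad\nabla\cdot\mathbf b'=0.$$

The edge states $\bar u'_e$, or $(\bar u_e',\bar\mu_e')$ for the Darcy type, must lie in $\Xi$. For the obstacle type we also require $f'=0$, since unforced data cannot determine the scale of the flux. For the Darcy type we require $\mathbf b'=0$.

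**Theorem 2** (Single-shot generalization). *There are $C,h_0>0$, depending only on the training instance, $\Xi$, $k$, $B$, $\lambda$ and $\Lambda$, such that the following holds for $h,h'\le h_0$. Take any learned law (7), and let $u_\theta$ solve (4) on the training cloud. Then, on every test instance, every learned solution $u_\theta'$ satisfies*

$$\|u'_\theta-u'\|_\infty+\|D(u'_\theta-u')\|_2\le C\Big(h'^2+\big(\|u_\theta-u\|_2+h^2\big)^{\vartheta}\Big).\tag{8}$$

*Here $\vartheta=\dfrac{2k}{2k+3}$ for the obstacle and forced types, and $\vartheta=\dfrac{k}{k+d+6}$ for the Darcy type.*

The proof is in Appendix C.

**Remark 2** (Meaning of the bound). Up to the volume weights, $\|u_\theta-u\|_2^2$ is the loss minimized in [1]. By Theorem 1, the true law attains $\|u_\theta-u\|_2=O(h^2)$. Tanh networks of fixed size with bounded weights are bounded in every $C^k$. If they parameterize $\alpha\ge\lambda$ and $\beta$, and the true law is smooth, then (8) holds for every $0<\vartheta<1$.

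## 5 Results

**Canonical steady-state PDEs.** The four scalar benchmarks of [1] have the fluxes

$$\nu\nabla u-u\mathbf b,\qquad\nu\nabla u-(u+\tfrac12u^2)\mathbf b,\qquad\mu\nabla u,\qquad(\mu+u)\nabla u.$$

After the coefficients are modified outside the range of the solution, each has the form (7). Both theorems therefore apply to these laws whenever the solution has the required smoothness. The training problem in the single-shot experiment of [1] has the obstacle form.

**Optimal rates.** The lower bounds below use Cartesian clouds and are proved in Appendix D.

**Proposition 2.** *In Theorem 1, $h^2$ cannot be replaced by $o(h^2)$, and the kernel term cannot be replaced by $o(\|\gamma\|_\infty)$. For every $k\ge4$ there is a forced training instance for which (8) fails with every $\vartheta>2k/(2k+3)$. All three claims hold even if the error is measured only in $\|\cdot\|_2$.*

**Unrestricted kernels.** Remark 2 of [1] reports empirical recovery when the training features cover the test features. Coverage alone does not guarantee transfer.

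**Proposition 3.** *There are two Poisson problems on the unit ball and a fixed smooth elliptic law $A^\theta(s,t)$, odd in $t$, with the following properties. The continuum feature range of the second solution is contained in that of the first. On the first problem the maximum and energy errors are $O(h^2)$. On the second, the $\|\cdot\|_2$ error stays bounded away from zero as $h\to0$.*

## 6 Conclusion

Nonnegative moment-matched weights give MEEC-Net a second-order error bound with a uniform stability constant. When the kernel has the form (7), the training error on one solution also controls the error on new problems. Proposition 3 gives a reason to build such a form into the network.

**Limitations.** Theorems 1 and 2 concern smooth solutions of scalar Dirichlet problems. They assume nonnegative weights satisfying (2), and we do not prove that the volume rule of [1] always admits such weights. For systems and signed weights we obtain only Remark 1. The constants are not uniform as $\lambda\to0$. We prove optimality of the exponent only for the forced type, and we do not analyze the optimizer.

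## Appendix A. Sobolev inequality and truncation error

**Proof of Lemma 1.** Fix an interior node $x_n$ and $R_0\ge2h$. Put

$$\rho(x)=\sqrt{|x-x_n|^2+R_0^2},\qquad Z(x)=\frac{x-x_n}{(\rho+R_0)^d}.$$

Then $|Z|\le\rho^{1-d}$ and $|\nabla^2Z|\le C_d\rho^{-d-1}$. Moreover

$$\nabla\cdot Z=\frac{d\,(\rho+R_0-|x-x_n|^2/\rho)}{(\rho+R_0)^{d+1}}\ge\frac{d\,R_0}{(2\rho)^{d+1}}.$$

Along an edge, $\rho$ changes by at most a factor of two. Taylor's theorem, (2) and (3) give, at each interior node,

$$\sum_{e=\{i,j\}}a_e\,Z(\bar x_e)\cdot\eta_{ij}\ge m_i\,\big(d\,2^{-d-1}R_0-C_dh\big)\,\rho(x_i)^{-d-1}.$$

Choose $R_0$ to be a large multiple of $h$, with the multiple depending only on $d$. The right side is then nonnegative for every $i$. For $i=n$ it is at least $c\,m_nh^{-d}\ge c/\Lambda$.

Multiply by $|v_i|$ and sum over $i$. The left side becomes $-\sum_e\omega_eZ(\bar x_e)\cdot\hat e\,D_e|v|$. Hence

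$$|v_n|\le C\sum_e\omega_e\,\frac{|D_ev|}{(h+|\bar x_e-x_n|)^{d-1}}.$$

By Assumption 1 and (3), the node weights and the edge weights both give mass at most $Ct^d$ to a ball of radius $t\ge h$. Define $r$ by $1/r=1-1/p+1/q$, so that $r(d-1)<d$. Summing over dyadic shells shows that the kernel above is bounded in $L^r$ in each variable, uniformly in the other. Young's inequality for integral operators gives the result. ∎

**Proof of Lemma 2.** On the edge $e=(i,j)$ put $\varphi(t)=\sigma(\bar x_e+t\hat e)\cdot\hat e$. The subscripts $i$ and $j$ refer to $t=-r_e/2$ and $t=r_e/2$. Collecting terms by node, the two conditions (2) give

$$\sum_e\omega_e\frac{\varphi_jv_j-\varphi_iv_i}{r_e}=0,\qquad\sum_e\omega_e\frac{\varphi_i'v_i+\varphi_j'v_j}{2}=\sum_im_i\,\nabla\cdot\sigma(x_i)\,v_i.$$

The first fraction equals $\bar\varphi_eD_ev+\bar v_eD_e\varphi$. The second equals $\overline{\varphi'}_e\,\bar v_e+\frac14r_e^2D_e\varphi'\,D_ev$. Therefore

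$$\sum_e\omega_e\,\sigma(\bar x_e)\cdot\hat e\,D_ev+\sum_im_i\,\nabla\cdot\sigma(x_i)\,v_i=\sum_e\omega_e\big(T_e^1D_ev+T^0_e\bar v_e\big),\tag{9}$$

where

$$T_e^1=\varphi(0)-\bar\varphi_e+\tfrac14r_e^2D_e\varphi',\qquad T_e^0=\overline{\varphi'}_e-D_e\varphi.$$

Both are at most $Ch^2\|\sigma\|_{C^3}$ in absolute value, by Taylor's theorem. Finally, $\|\bar v\|_1\le d\|v\|_1\le C\|Dv\|_1$ by (3) and Lemma 1. ∎

If $\sigma$ vanishes near $\mathcal X_B$, the derivation of (9) is valid for every nodal function $v$. Taking $v=1$ gives

$$\Big|\sum_im_i\,\nabla\cdot\sigma(x_i)\Big|\le Ch^2\|\sigma\|_{C^3}.\tag{10}$$

## Appendix B. Stability and the error decomposition

**Proof of Proposition 1.** Let $E$ be the edge set. Give $E\times[0,1]$ the measure $\omega_e\,d\tau$, whose total mass is at most $C$. In this proof, $L^q$ norms and measures of sets refer to this space. Put $W(e,\tau)=(1-\tau)w_i+\tau w_j$, and choose $q$ with

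$$\tfrac12-\tfrac1d<\tfrac1q<\tfrac12-\tfrac1p.$$

Let $\Phi$ be nondecreasing, Lipschitz and piecewise $C^1$, with $\Phi(0)=0$. Set $\Phi'=0$ at its corners, and use $\psi(s)=\int_0^s\Phi'^2$ in (6). We have

$$D_e\psi(w)=D_ew\int_0^1\Phi'(W)^2\,d\tau,\qquad L_0|\bar w_e|\le L_0|W|+\tfrac12|D_ew|.$$

The Cauchy–Schwarz inequality then gives

$$\|\Phi'(W)Dw\|_{L^2}\le2\|\Phi'(W)(L_0|W|+g)\|_{L^2}.\tag{11}$$

On each edge, $|\Phi(W)|$ is largest at an endpoint. So (3), Lemma 1 and Jensen's inequality give

$$\|\Phi(W)\|_{L^q}\le C\|\Phi(w)\|_q\le C\|D\Phi(w)\|_2\le C\|\Phi'(W)Dw\|_{L^2}.$$

Thus, for a constant $S=S(d,p,\Lambda)$,

$$\|\Phi(W)\|_{L^q}\le S\,\|\Phi'(W)(L_0|W|+g)\|_{L^2}.\tag{12}$$

Hypothesis (6) also holds for $-w$, so it suffices to estimate $W_+$.

*Maximum norm.* Let $G>\|g\|_p$, $Y=\log(1+W_+/G)$ and $y(t)=|\{Y>t\}|$. For $t\ge0$, choose $\Phi$ so that $\Phi(W)=(Y-t)_+$. For $t'>t$, (12) and Hölder's inequality give

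$$(t'-t)\,y(t')^{1/q}\le S\,\|(L_0+g/G)\mathbf 1_{Y>t}\|_{L^2}\le C\,y(t)^{1/2-1/p}.$$

Put $\varkappa=q(1/2-1/p)>1$. Stampacchia's lemma [14] states that a nonincreasing $y\ge0$ with $y(t')\le C^q(t'-t)^{-q}y(t)^\varkappa$ vanishes at $t=2^{\varkappa/(\varkappa-1)}C\,y(0)^{(\varkappa-1)/q}$. Hence $W\le CG$ almost everywhere. Every interior node lies on an edge of positive weight, so $w\le CG$.

*Energy norm.* Now let $G>\|g\|_2$. The same $\Phi$ with $t=0$ gives $\|Y\|_{L^q}\le C$. By Chebyshev's inequality there is $T=T(d,p,\Lambda,L_0)$ such that $U=\{W>TG\}$ satisfies $SL_0|U|^{1/2-1/q}\le\frac12$. For $\Phi(s)=(s-TG)_+$, (12) gives

$$\|\Phi(W)\|_{L^q}\le SL_0\|\Phi(W)\|_{L^2}+CG\le\tfrac12\|\Phi(W)\|_{L^q}+CG.$$

Hence $\|W_+\|_{L^2}\le CG$, and likewise $\|W_-\|_{L^2}\le CG$. Then (11) with $\Phi(s)=s$ gives $\|Dw\|_2\le CG$.

In each case, let $G$ decrease to the norm of $g$. ∎

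**Proof of Theorem 1.** For an elliptic law $A$, first change the state at the fixed slope $D_eu^\star$, and then change the slope. This gives

$$\operatorname{sgn}(D_ew)\big(A_e[u_\theta]-A_e[u^\star]\big)\ge\lambda|D_ew|-L_\star|\bar w_e|.$$

Apply this to $A^\theta$ in case (a) and to $A^\star$ in case (b). In both cases $J_e=A_e^\theta[u_\theta]-A_e^\star[u^\star]$ satisfies

$$\operatorname{sgn}(D_ew)\,J_e\ge\lambda|D_ew|-L_\star|\bar w_e|-\gamma_e.\tag{13}$$

By (4), Assumption 2 and Lemma 2,

$$\Big|\sum_e\omega_eJ_eD_ev\Big|\le CC_{\rm disc}h^2\|Dv\|_1\qquad(v\in V_0).$$

Take $v=\psi(w)$. Then $D_ev$ is zero or has the sign of $D_ew$. So (6) holds with $L_0=L_\star/\lambda$ and $g=(\gamma+CC_{\rm disc}h^2)/\lambda$. Proposition 1 and Lemma 1 give the error bounds.

For existence, consider for $0\le\tau\le1$ the laws

$$\tau A_e^\theta(s,t)+(1-\tau)\big(A_e^\star[u^\star]+\lambda(t-D_eu^\star)\big).$$

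Each satisfies (13). In case (b), $\gamma_e$ is replaced by $\sup|A^\theta_e-A_e^\star|$. The solutions of (4) for these laws are therefore bounded uniformly in $\tau$. At $\tau=0$ the system is affine, and its matrix is positive definite by Lemma 1. Homotopy invariance of the Brouwer degree gives a solution at $\tau=1$.

Under the hypothesis for uniqueness, the difference of two solutions satisfies (6) with $g=0$, and so vanishes. ∎

## Appendix C. From training error to test error

Constants in this appendix depend only on the quantities listed in Theorem 2. On the training instance put

$$w=u_\theta-u,\qquad\delta=\|w\|_2+h^2,\qquad\sigma_\theta=\alpha_\theta(u,\mu)\nabla u+\beta_\theta(u)\mathbf b,\qquad R=-\nabla\cdot\sigma_\theta-f.$$

The kernel error is bounded, so Theorem 1(a) gives $\|Dw\|_2\le C$ and $\delta\le C$.

### C.1 The training error controls the continuum residual

**Lemma 3** (Quadrature). *For $h\le h_0$ there is a number $c_h\ge1/C$ such that, for all $g\in C_c^3(\Omega)$,*

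$$\Big|\sum_im_ig(x_i)-c_h\int_\Omega g\Big|\le Ch^2\|g\|_{C^3}.$$

*Proof.* Fix $0\le\zeta\in C_c^\infty(\Omega)$ with integral one, and put $c_h=\sum_im_i\zeta(x_i)$. Since the cloud fills $\Omega$ and $m_i\ge h^d/\Lambda$, we have $c_h\ge1/C$ for small $h$.

We use Bogovskii's theorem [18]. On a bounded connected Lipschitz domain, for $1<p<\infty$ and $n\ge0$, the divergence has a bounded right inverse from the mean-zero functions in $W_0^{n,p}$ to $W_0^{n+1,p}$. Take $n=3$ and $p=2d$, and extend by zero. By Sobolev embedding we get a field $F$, vanishing outside $\Omega$, with

$$\nabla\cdot F=g-\zeta\int g,\qquad\|F\|_{C^3(\mathbb R^d)}\le C\|g\|_{C^3}.$$

Within $4h$ of $\partial\Omega$ we have $|\nabla^jF|\le Ch^{3-j}\|g\|_{C^3}$ for $j\le3$. Choose a cutoff $\chi$ with $|\nabla^j\chi|\le Ch^{-j}$ that is zero within $2h$ of $\partial\Omega$ and one beyond $4h$. Then

$$\|\chi F\|_{C^3}\le C\|g\|_{C^3},\qquad|\nabla\cdot(F-\chi F)|\le Ch^2\|g\|_{C^3}.$$

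Now apply (10) to $\chi F$. ∎

Let $B_i$ be the closed ball of radius $h$ about $x_i$, and put

$$N(\phi)=\|\phi\|_{C^1}+\Big(\sum_im_i\max_{B_i}|\nabla^2\phi|^2\Big)^{1/2}.$$

**Lemma 4** (Residual). *If $\phi\in C_c^3(\Omega)$ vanishes on $\mathcal X_B$, then*

$$\Big|\int_\Omega R\phi\Big|\le C\delta N(\phi)+Ch^2\|R\phi\|_{C^3}.$$

*Proof.* We have $A_e^\theta[u]=\sigma_\theta(\bar x_e)\cdot\hat e+O(h^2)$. So Lemma 2 and (4) give

$$\sum_im_i(R\phi)(x_i)=\sum_e\omega_e\big(A_e^\theta[u]-A_e^\theta[u_\theta]\big)D_e\phi+O(h^2\|\phi\|_{C^1}).$$

With $\alpha_e=\alpha_\theta(\bar u_e,\bar\mu_e)$, the bracket equals

$$-\alpha_eD_ew+O\big(|\bar w_e|(1+|D_ew|)\big).$$

Since $\|Dw\|_2\le C$, the remainder contributes at most $C\|w\|_2\|\phi\|_{C^1}$. The leading term contributes $\sum_iw_i\sum_{e=\{i,j\}}a_e\alpha_e(\phi_j-\phi_i)$. In this sum,

$$\alpha_e(\phi_j-\phi_i)=\alpha_\theta(u_i,\mu_i)\,\nabla\phi(x_i)\cdot\eta_{ij}+O\Big(r_e^2\big(\|\phi\|_{C^1}+\max_{B_i}|\nabla^2\phi|\big)\Big).$$

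The linear terms cancel by (2). By (3), the rest contributes at most $C\|w\|_2N(\phi)$. Apply Lemma 3 to $g=R\phi$. ∎

### C.2 Proof of Theorem 2 for the obstacle and forced types

For the obstacle type put $M=1$ and $\kappa=\alpha_\theta(0)/\alpha^\star(0)$. For the forced type put $\kappa=1$, $\Omega_0=\Omega$ and $H=\emptyset$. Define

$$\tilde\alpha=\alpha_\theta-\kappa\alpha^\star,\qquad\tilde\beta=\beta_\theta-\kappa\beta^\star-c_0,\qquad\Gamma=\max_{[0,M]}\big(|\tilde\alpha|+|\tilde\beta|\big),$$

where the constant $c_0$ makes $\tilde\beta(0)=0$. In both cases

$$R=-\nabla\cdot\big(\tilde\alpha(u)\nabla u+\tilde\beta(u)\mathbf b\big).$$

We will prove

$$\Gamma\le C\delta^{2k/(2k+3)}.\tag{14}$$

This implies (8). Indeed, $u'$ also solves the test equation for the law $(\kappa\alpha^\star,\kappa\beta^\star+c_0)$, because $\nabla\cdot\mathbf b'=0$ and $\kappa f'=f'$. Theorem 1(a), with this as the true law, applies with $\gamma_e\le C\Gamma$.

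*Step 1: a level-set identity.* For every Lipschitz function $G$,

$$\int_\Omega\mathbf b\cdot\nabla G(u)=0,\tag{15}$$

since $G(u)$ is constant on $\partial\Omega_0$ and on $\partial H$. Let $\chi$ be bounded, piecewise continuous and zero on $(-\infty,0)$. Multiply the true equation by $\int_0^u\chi$, integrate by parts, and use (15). This gives

$$\int_\Omega\chi(u)\,\alpha^\star(u)|\nabla u|^2=\int_0^\infty\chi(s)Q(s)\,ds.$$

For the obstacle type, $Q$ is constant on $[0,1]$ and equals the flux through $\partial H$. This constant is positive, because the truncation of $u$ to $[0,1]$ is not constant.

For the forced type, $Q(s)=\int_{\{u>s\}}f$ is nonnegative and nonincreasing. If $Q(M)=0$, then the choice $\chi=\mathbf 1_{(M,\infty)}$ gives $(u-M)_+=0$, contradicting $M<\max u$.

So in both cases $P=Q/\alpha^\star$ satisfies $1/C\le P\le C$ on $[0,M]$. For $\chi$ supported in $[0,M]$ we have

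$$\int_\Omega\chi(u)|\nabla u|^2=\int_0^M\chi P\,ds.\tag{16}$$

*Step 2: test functions.* Assume $\Gamma>0$. The interpolation inequality between $C^0$ and $C^k$ gives

$$|\tilde\alpha^{(j)}|+|\tilde\beta^{(j)}|\le C\Gamma^{1-j/k}\quad\text{on }[0,M],\qquad0\le j\le k.\tag{17}$$

Put $\ell=\varepsilon\Gamma^{1/k}$. The small constant $\varepsilon$ will be fixed in Step 5, and we require $\ell\le\min(1,M/8)$. If $\ell\le4h\|\nabla u\|_\infty$, then $\Gamma\le C\varepsilon^{-k}h^k\le C\varepsilon^{-k}\delta$, which gives (14). So assume $\ell>4h\|\nabla u\|_\infty$. Until Step 5, constants do not depend on $\varepsilon$.

Fix a smooth nondecreasing $\Psi$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $\ell\le\tau\le M-2\ell$ put $\Psi_\tau(s)=\Psi((s-\tau)/\ell)$. Let $\Theta=\Psi_\ell-\Psi_\tau$. For the forced type, also allow $\Theta=\Psi_\tau$. Let $\phi$ equal $\Theta(u)$ or $(\mathbf b\cdot x)\Theta(u)$ in $\Omega$, and zero outside. Then $\phi\in C_c^\infty(\Omega)$, and $\phi$ vanishes on $\mathcal X_B$. We claim that

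$$\Big|\int R\phi\Big|\le C\varepsilon^{-3}\delta\,\ell^{-3/2}.\tag{18}$$

Put $T=[\ell,2\ell]\cup[\tau,\tau+\ell]$, and let $T'$ be its $\ell/2$-neighborhood. Then

$$\|\phi\|_{C^1}\le C\ell^{-1},\qquad|\nabla^2\phi|\le C\ell^{-1}+C\ell^{-2}|\nabla u|^2\,\mathbf 1_{\{x\in\Omega:\,u\in T\}}.$$

Suppose $B_i$ meets $\{x\in\Omega:u\in T\}$. Then $u\in T'$ on $B_i$. So $B_i$ misses $\partial\Omega$ and lies in $\Omega$. Also

$$\max_{B_i}|\nabla u|^4\le C\big(h^2+\min_{B_i}|\nabla u|^2\big).$$

Since $\sum_im_i\mathbf 1_{B_i}\le\Lambda h^d$, the sum of $m_i\max_{B_i}|\nabla u|^4$ over these nodes is at most

$$Ch^2+C\int_{\{x\in\Omega:\,u\in T'\}}|\nabla u|^2\le C\ell,$$

by (16). Hence $N(\phi)\le C\ell^{-3/2}$.

Where $u\in[0,M]$, (17) gives for $j+n\le3$

$$|\nabla^jR|\,|\nabla^n\phi|\le C\Gamma^{1-(j+1)/k}\ell^{-n}\le C\varepsilon^{-3},$$

because $k\ge4$. Elsewhere $\Theta(u)$ is locally constant, and $\|R\|_{C^3(\overline\Omega)}\le C$. So $\|R\phi\|_{C^3}\le C\varepsilon^{-3}$, and Lemma 4 proves (18).

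Write $\Delta=\varepsilon^{-3}\delta\ell^{-3/2}+\varepsilon\Gamma$. By (17),

$$\ell\big(|\tilde\alpha'|+|\tilde\beta'|\big)\le C\varepsilon\Gamma\le C\Delta\quad\text{on }[0,M].\tag{19}$$

*Step 3: diffusion.* Take $\phi=\Theta(u)$. By (15) and (16),

$$\int R\phi=\int_0^M\tilde\alpha\,\Theta'P\,ds.$$

Each $\Psi_\tau'$ is a probability density on $[\tau,\tau+\ell]$. So (19) gives

$$\int\tilde\alpha\,\Psi_\tau'P=\tilde\alpha(\tau)\int\Psi_\tau'P+O(\Delta),\qquad\int\Psi_\tau'P\ge1/C.$$

For the forced type use $\Theta=\Psi_\tau$. For the obstacle type use $\Theta=\Psi_\ell-\Psi_\tau$. There the term with $\Psi_\ell'$ is $O(\Delta)$, because $\tilde\alpha(0)=0$. In both cases (18) gives $|\tilde\alpha(\tau)|\le C\Delta$. By (19), this bound extends to all of $[0,M]$.

*Step 4: advection.* Take $\phi=(\mathbf b\cdot x)\Theta(u)$ with $\Theta=\Psi_\ell-\Psi_\tau$. Step 3 and (16) give

$$\Big|\int\tilde\alpha(u)\nabla u\cdot\nabla\phi\Big|\le C\Delta.$$

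Put $G(s)=\int_0^s\Theta\tilde\beta'$. Continue $u$ by the value $1$ on $H$, and let $V(s)=|\{x\in\Omega_0:u(x)>s\}|$. Then $G(u)$ is Lipschitz on $\Omega_0$, constant on $H$ and zero on $\partial\Omega_0$. Two integrations by parts and Fubini's theorem give

$$\int_\Omega\tilde\beta(u)\,\mathbf b\cdot\nabla\phi=-\int_{\Omega_0}(\mathbf b\cdot x)\,\mathbf b\cdot\nabla G(u)=|\mathbf b|^2\int_{\Omega_0}G(u)=|\mathbf b|^2\int_0^M\Theta\,\tilde\beta'V\,ds.$$

By (18), the last integral is $O(\Delta)$. For any $t\in[0,M]$ we can choose $\tau$ with $\|\Theta-\mathbf 1_{[0,t]}\|_{L^1}\le C\ell$. So (19) gives

$$\Big|\int_0^t\tilde\beta'V\,ds\Big|\le C\Delta\qquad(0\le t\le M).$$

On $[0,M)$ the function $1/V$ is nondecreasing, and it is bounded by $1/|\{u\ge M\}|<\infty$. The second mean value theorem, applied to $\tilde\beta(t)=\int_0^t(\tilde\beta'V)/V$, now gives $|\tilde\beta(t)|\le C\Delta$.

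*Step 5: absorption.* Steps 3 and 4 give

$$\Gamma\le C\varepsilon\Gamma+C\varepsilon^{-9/2}\,\delta\,\Gamma^{-3/(2k)}.$$

Fix $\varepsilon$ so that also $C\varepsilon\le\frac12$. Then $\Gamma^{1+3/(2k)}\le C\delta$, which is (14). ∎

### C.3 Proof of Theorem 2 for the Darcy type

By Sard's theorem we may decrease $s_0$ to a positive regular value of $u$. Then $U=\{x\in\Omega:u>s_0\}\Subset\Omega$ has smooth boundary, and $u-s_0\ge c\operatorname{dist}(\cdot,\partial U)$ in $U$. Put

$$z=\frac{\alpha_\theta(u,\mu)}{\alpha^\star(u,\mu)}-1,\qquad\Gamma=\max_{\overline U}|z|,\qquad\ell=\Gamma^{1/k}.$$

Assume $\Gamma>0$. Interpolation gives $\|z\|_{C^j(\overline U)}\le C\Gamma\ell^{-j}$ for $j\le k$.

We have $R=-\nabla\cdot(z\sigma^\star)$, where $\sigma^\star=\alpha^\star\nabla u$. Following [6], take $\phi=z\,\Theta(u)$, here with $\Theta(s)=(s-s_0)_+^4$. For small $h$ this vanishes on $\mathcal X_B$. Integration by parts gives

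$$\int R\phi=\frac12\int_Uz^2\big(\Theta'(u)\,\alpha^\star|\nabla u|^2+f\,\Theta(u)\big).$$

Near a maximum point of $|z|$ there is a ball in $U$, of radius $c\ell$ and at distance at least $c\ell$ from $\partial U$, on which $|z|\ge\Gamma/2$. So the integral is at least $c\Gamma^2\ell^{d+4}$.

On the other hand, $N(\phi)\le C\Gamma\ell^{-2}$ and $\|R\phi\|_{C^3}\le C\Gamma^2\ell^{-4}\le C\Gamma$. Lemma 4 therefore gives $\Gamma\ell^{d+6}\le C\delta$. Hence $|\alpha_\theta-\alpha^\star|\le C\delta^{k/(k+d+6)}$ on $\Xi$. Apply Theorem 1(a) on the test cloud. ∎

## Appendix D. Lower bounds

Write points as $y=(y_1,\dots,y_d)$. We use the nodes of $\tau\mathbb Z^d$ in $\overline\Omega$, with $1/\tau\in\mathbb N$. Edges join nearest neighbors, and $a_e=\tau^{d-2}$, $m_i=\tau^d$, $h=\sqrt d\,\tau$. A node is interior if it lies in $\Omega$ and all its neighbors lie in $\overline\Omega$. These clouds satisfy Assumption 1 and fill $\Omega$.

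For fixed $\phi\in C_c^\infty(\Omega)$ and small $h$, summation by parts gives

$$\Big|\sum_e\omega_eD_ew\,D_e\phi\Big|\le C_\phi\|w\|_2\qquad(w\in V_0).\tag{20}$$

**Proof of Proposition 2.** Let $\Omega=(0,1)^d$, and let the true law be $A^\star(s,t)=t$.

*Discretization error.* Take $A^\theta=A^\star$ and $u^\star=y_1^4$. The discrete Laplacian of $u^\star$ is $12y_1^2+2\tau^2$. So $\sum_e\omega_eD_ewD_e\phi=2\tau^2\sum_im_i\phi_i$, and (20) gives $\|w\|_2\ge ch^2$.

*A perturbed law.* Fix $0\ne\chi\in C_c^\infty(0,1)$ with $\|\chi\|_{C^{k+1}}\le1$. For small $\ell>0$ put

$$G(s)=\ell^{k+1}\chi\big((s-\tfrac12)/\ell\big),\qquad\alpha_\theta=1,\qquad\beta_\theta=G',\qquad\mathbf b=(1,0,\dots,0).$$

This law satisfies (7) with $\lambda=B=1$, and its kernel error is at most $\ell^k$. The constants $c$ and $C$ below do not depend on $\ell$.

*Test error.* Take $u'=\frac12+\ell y_1$, $f'=0$ and $\mathbf b'=\mathbf b$, and put $w=u_\theta'-u'$. Fix $\phi\in C_c^\infty(\Omega)$ with $\int\chi'(y_1)\partial_1\phi\ne0$. Since $u'$ is affine and $|\beta_\theta'|\le1$, equations (4) and (20) give

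$$\Big|\sum_e\omega_e\,\beta_\theta(\bar u_e')\,\mathbf b\cdot\hat e\,D_e\phi\Big|\le C\|w\|_2.$$

As $h'\to0$, the sum tends to $\ell^k\int\chi'(y_1)\partial_1\phi$. Therefore

$$\liminf_{h'\to0}\|u_\theta'-u'\|_2\ge c\,\ell^k.\tag{21}$$

This proves the claim about the kernel term.

*Training error.* Take the forced instance $u=\prod_j\sin\pi y_j$, $f=d\pi^2u$, $M=\frac34$. For small $\ell$, the function $u'$ above is an admissible test instance.

Let $z\in H_0^1(\Omega)$ solve $-\Delta z=\partial_1[\beta_\theta(u)]$. The right side is smooth, compactly supported and bounded uniformly in $\ell$. By odd periodic reflection, $z$ is smooth up to the boundary and $\|\nabla z\|_\infty\le C$.

Let $\varphi\in H_0^1(\Omega)$ solve $-\Delta\varphi=z$, so that $\|\varphi\|_{H^2}\le C\|z\|_{L^2}$. On $\{\frac12\le u\le\frac34\}$ we have $|\nabla u|\ge c$ and $\beta_\theta(u)=\nabla G(u)\cdot\nabla u/|\nabla u|^2$. Hence

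$$\|z\|_{L^2}^2=-\int\beta_\theta(u)\,\partial_1\varphi=\int G(u)\,\nabla\cdot\Big(\frac{\nabla u}{|\nabla u|^2}\,\partial_1\varphi\Big)\le C\|G(u)\|_{L^2}\|z\|_{L^2}.$$

The support of $G(u)$ has measure at most $C\ell$. So $\|z\|_{L^2}\le C\ell^{k+3/2}$.

Now apply Theorem 1(a) with the solution $u+z$, the flux $\nabla(u+z)+\beta_\theta(u)\mathbf b$, and the comparison law

$$A_e(s,t)=t+\beta_\theta(u(\bar x_e))\,\mathbf b\cdot\hat e.$$

The forcing and the boundary values are those of the training instance. We have $\gamma_e\le|\bar z_e|+Ch^2$, and $C_{\rm stab}$ does not depend on $\ell$. Hence

$$\limsup_{h\to0}\|u_\theta-u\|_2\le C\|z\|_{L^2}\le C\ell^{k+3/2}.$$

If (8) holds with exponent $\vartheta$, then (21) gives $c\ell^k\le C\ell^{(k+3/2)\vartheta}$ for all small $\ell$. Thus $\vartheta\le2k/(2k+3)$. ∎

**Proof of Proposition 3.** Let $\Omega$ be the unit ball and $A^\star(s,t)=t$. Train on $u=1-|y|^2$ with $f=2d$, and test on $u'=u/2$ with $f'=d$. The feature ranges satisfy

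$$\{0\le s\le\tfrac12,\ t^2\le1-2s\}\subset\{0\le s\le1,\ t^2\le4(1-s)\},$$

with the test range on the left. Let $\zeta\in C_c^\infty(\mathbb R^2)$ be even in $t$ and equal to one on $[-3,3]^2$. For a small fixed $\varepsilon>0$, the law

$$A^\theta(s,t)=t+\varepsilon\,\zeta(s,t)\Big(t^3-\frac{12}{d+2}(1-s)\,t\Big)$$

is odd in $t$, globally Lipschitz, and elliptic with $\lambda=\frac12$.

For a smooth function $v$, let $\sigma[v]$ be the vector field with components $A^\theta(v,\partial_jv)$. On grid edges, $A^\theta_e[v]=\sigma[v](\bar x_e)\cdot\hat e+O(h^2)$. Direct differentiation gives, in $\Omega$,

$$f+\nabla\cdot\sigma[u]=0,\qquad f'+\nabla\cdot\sigma[u']=\varepsilon\Big(3|y|^2+\frac{6d}{d+2}\Big)=:g>0.$$

By the first identity, Theorem 1(a) applies to $u$ and $\sigma[u]$, with $A^\theta$ itself as the true law and $\gamma=0$. So the training error is $O(h^2)$ in both norms.

For $w=u'_\theta-u'$, the second identity and Lemma 2 give

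$$\sum_e\omega_e\big(A_e^\theta[u_\theta']-A_e^\theta[u']\big)D_ev=\sum_im_i\,g(x_i)\,v_i+O(h^2\|Dv\|_1)\qquad(v\in V_0).$$

Taking $v$ to be a fixed nonnegative bump gives $\|w\|_2+\|Dw\|_2\ge c$ for small $h$. Taking $v=w$ and using ellipticity gives

$$\|Dw\|_2^2\le C\big(\|w\|_2+\|w\|_2^2+h^4\big).$$

Together these show that $\liminf_{h\to0}\|w\|_2>0$. ∎
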